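# Differentially Private Estimation of Every Sketchable Statistic with Nearly Non-Private Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every order-invariant sketch of $s$ bits becomes $(0,\delta)$-differentially private, with its seed public and its code unchanged, once $\tilde O(s/\delta)$ random phantom updates are added to its input. As a consequence, every low-sensitivity statistic that has such a sketch can be estimated under pure $\epsilon$-differential privacy with the same approximation factor, additive error $\tilde O(s/\epsilon)$, and space $\tilde O(s)$ independent of $\epsilon$. The same holds starting from an arbitrary turnstile streaming algorithm. The error is essentially optimal: for some statistics with polylogarithmic linear sketches, reducing it to $s^{0.99}/\epsilon$ requires space polynomial in $1/\epsilon$.

## 1 Introduction

A sketch discards almost everything about its input, so one may hope that it also hides any single record. This hope has been confirmed for a few particular sketches: the Johnson–Lindenstrauss transform [3], the Flajolet–Martin sketch and its relatives [4, 5], and, by Wang, Pinelis and Song [1], Indyk's $\mathbb F_p$ sketch [2] for $p\in(0,1]$. Each proof depends on special structure, such as the shape of a stable density.

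Behind these results is a general question. If a low-sensitivity statistic can be approximated in small space, can it be approximated equally well, in about the same space, under differential privacy (DP)? The known general transformations [7, 8] run the algorithm at an accuracy proportional to the privacy budget $\epsilon$. They need tunable accuracy, and for frequency moments they multiply the space by about $\epsilon^{-2}$.

We answer the question for all order-invariant sketches and all turnstile algorithms. Let $s$ be the size of the non-private state, and let $\tilde O$ hide polylogarithmic factors.

- **Padded sketches are private as is.** After $O(s\delta^{-1}\log^3(1/\delta))$ random phantom updates, the seed and the entire state are $(0,\delta)$-DP (Theorem 1). The number of phantoms is optimal up to the logarithms (Theorem 5).
- **Pure privacy costs almost no space.** An $\epsilon$-DP estimate with the same approximation factor needs $\tilde O(s)$ bits, however small $\epsilon$ is, and has additive error $\tilde O(s/\epsilon)$ (Theorem 4).
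- **The factor $s$ in the error is necessary.** With unlimited memory, Laplace noise gives error $O(1/\epsilon)$. In small space, error nearly $s/\epsilon$ can be unavoidable (Theorem 6). This is an unconditional space lower bound for privately releasing one real number.

**Problem Formulation.** Let $U$ be a finite set of updates. A stream of length $n$ is a sequence in $(U\cup\{\bot\})^n$, where $\bot$ is a blank. Its *dataset* $x$ is the multiset of its updates. We write $|x|$ for the size of $x$ and $x+y$ for multiset union. A *statistic* is a function $f\ge0$ on datasets with sensitivity 1, that is, $|f(x+u)-f(x)|\le1$ for all $x$ and all $u\in U$.

In the *turnstile* model, $U=\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ and $f$ depends only on the sum of the updates in $\mathbb Z^m$. In general $U$ is arbitrary. For example, it may be the exponentially large set of all integer vectors of bounded norm, each being the whole contribution of one user.

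Two streams are neighbors if one is obtained from the other by blanking one update. Replacing an update by another takes two such steps.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(\mathcal S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal S')\in O]+\delta$$
for all neighbors $\mathcal S,\mathcal S'$ and all output sets $O$. It is $\epsilon$-DP if this holds with $\delta=0$.

Thus $(0,\delta)$-DP bounds the total variation distance between the two outputs by $\delta$.

**Definition 2 (Accuracy).** For $\gamma\ge1$ and $\xi\ge0$, an algorithm is $(\gamma,\xi)$-accurate if, on every stream with dataset $x$, its output lies in $[f(x)/\gamma-\xi,\ \gamma f(x)+\xi]$ with probability at least $2/3$ (or with another stated probability).

Algorithms make one pass and produce one output. Space is the number of bits retained between updates. We allow non-uniform algorithms and point out when ours are explicit. Logarithms, entropy $H$ and mutual information $I$ are in base 2.

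**Proof Intuition.** The phantoms are drawn independently of the seed. The sketch is therefore as accurate on the padded input as on any other, and $f$ moves by at most the number of phantoms. Three questions remain.

*Q1. Why should phantoms hide an update in a sketch about which we know nothing?* An $s$-bit state carries on average at most $s/k$ bits about each of $k$ independent phantoms. So one more update from the same distribution is almost invisible. By order invariance, an update hidden in the empty dataset is hidden in every dataset. The minimax theorem then gives one distribution that hides every update.

*Q2. Why do about $s/\delta$ phantoms suffice?* The argument above only gives $s/\delta^2$. We apply it instead to phantoms of multiplicity about $2^j$, and ask only that they be hidden to within a constant. A convolution identity turns this into a bound of order $2^{-j}$ for a single copy. We then combine all scales $j$.

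*Q3. Why can the error not be $O(1/\epsilon)$?* We build a test that computes the parity of about $s$ error-corrected bits. On random inputs, flipping the test takes many changes. On planted inputs, a hidden set that is smaller by a factor of about $s$ flips it. A small-space algorithm cannot tell the two kinds of input apart.

## 2 Related Work

The privacy of particular sketches is studied in [1, 3, 4, 5, 6]. The idea of phantom items comes from Smith, Song and Thakurta [4]. Dickens, Thaler and Ting [5] extend it to order-invariant cardinality estimators, and theirs is the result closest to Theorem 1. They obtain pure DP with a secret hash function, for sketches that ignore duplicates. Theorem 1 gives a total variation guarantee with a public seed. It covers every order-invariant sketch, including all linear sketches.

The best general transformations we know are those of Blocki, Grigorescu, Mukherjee and Zhou [7] and Tětek [8]. For a $(1+\alpha)$-approximation of an $\ell_p$ norm, [7] uses $\tilde O(\alpha^{-2}\epsilon^{-2}\max\{1,m^{1-2/p}\})$ bits and has additive error $\tilde O(1/\epsilon)$. Recent frameworks for the harder task of continual release [9, 10] also run the base algorithm at an accuracy proportional to $\epsilon$. We remove both the tunability assumption and the dependence of the space on $\epsilon$. Our additive error is larger, and Theorem 6 shows that in general it must be.

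Dinur, Stemmer, Woodruff and Zhou [11] separate private from non-private space for efficient algorithms under cryptographic assumptions. Epasto, Lyu and Manurangsi [12] prove unconditional bounds for user-level continual release. Theorem 6 concerns a single event-level release.

Turnstile algorithms can be converted to linear sketches under various hypotheses [13, 14, 15]. We need no such conversion, but we borrow from Hosseini, Lovett and Yaroslavtsev [14] the device of splitting the input into random shares and conditioning on memory states. Our information bound is a relative of the entropy-increment argument for random walks [16]. The passage to pure DP combines sample-and-aggregate [18], the exponential mechanism [19] and amplification by coupling [20]. The lower bound uses the local indistinguishability of noisy planted constraints on graphs of high girth, familiar from integrality gaps [21].

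## 3 Differentially Private Sketching with Phantom Updates

We first set up the algebra of sketches and look at two special cases. We then prove a masking lemma, and apply it to order-invariant sketches and to arbitrary turnstile algorithms. The last subsection converts these guarantees to pure DP.

### 3.1 Revisiting Order-Invariant Sketches

**Definition 3 (Order-invariant sketch).** An order-invariant sketch of $s$ bits consists of a random seed $\omega$ and a map $h_\omega$ from datasets to a set of at most $2^s$ states, such that $h_\omega(x+u)$ is determined by $\omega$, $h_\omega(x)$ and $u$. Its estimate is a function of the seed and the state.

Examples include HyperLogLog, min-hash, Bloom filters, and integer linear sketches with counters stored modulo a large number. The finite-precision $\mathbb F_p$ sketch is of the last kind. We assume nothing about the distribution of the seed.

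If $h_\omega(x)=h_\omega(x')$, then $h_\omega(x+y)=h_\omega(x'+y)$ for every $y$. Hence the rule $h_\omega(x)+h_\omega(y):=h_\omega(x+y)$ is well defined, and it makes the reachable states a commutative monoid.

We work with finitely supported signed measures on a commutative monoid. Products denote convolution, $[a]$ is the point mass at $a$, and $1=[0]$. The $\ell_1$ norm satisfies $\|PQ\|\le\|P\|\,\|Q\|$. In particular, multiplying by a probability distribution never increases the norm. The total variation distance between distributions $P$ and $Q$ is $\frac12\|P-Q\|$.

**Lemma 1 (Information bound).** *Let $Z\sim\mu$ and $X_1,\dots,X_k$ be independent elements of a commutative monoid. Suppose $X_i$ is generated by drawing a distribution $V_i$ from a finite family and tossing an independent fair coin $b_i$, with $X_i=0$ on tails and $X_i\sim V_i$ on heads. Let $X=\sum_iX_i$, and let $P_{-i}$ be the law of $\sum_{l\ne i}X_l$. Then*
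$$\sum_{i=1}^k\mathbb E\,\|\mu P_{-i}(1-V_i)\|^2\le6\,I(X;Z+X).$$

*Proof for Lemma 1.* Data processing and the independence of the pairs $(V_i,b_i)$ give
$$I(X;Z+X)\ge\sum_iI(V_i,b_i;Z+X)\ge\sum_iI(b_i;Z+X\mid V_i).$$
Given $V_i$, the law of $Z+X$ is $\mu P_{-i}$ on tails and $\mu P_{-i}V_i$ on heads. Both laws are at $\ell_1$ distance $\frac12\|\mu P_{-i}(1-V_i)\|$ from their average. By Pinsker's inequality, the $i$-th term is at least $\mathbb E\|\mu P_{-i}(1-V_i)\|^2/(8\ln2)$. Finally, $8\ln2<6$. ∎

### 3.2 Two Special Cases

Two known examples suggest the shape of the noise.

A counter for one key is masked by one heavy phantom. If we add a uniformly random number of copies in $\{0,\dots,w-1\}$, one more copy changes the distribution by $1/w$.

A sketch that stores the largest hash value ignores multiplicities. It is masked by many light phantoms, since a new key beats $k$ distinct phantom keys with probability at most $1/(k+1)$ [4].

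A general sketch can behave like either example, at any scale. So we use about $2^{-j}s/\delta$ phantoms of multiplicity about $2^j$, for every $j$.

### 3.3 The Masking Lemma

For an integer $s\ge1$ and $\delta\in(0,1/2)$, put
$$J=\lceil\log(4/\delta)\rceil,\qquad q=J(J+1),\qquad k_j=288\,sJ\,2^{J-j},$$
$$R(s,\delta)=288\,sJq\,2^J=O\!\left(\frac s\delta\log^3\frac1\delta\right).$$

> **Algorithm 1: Phantom dataset $Y_\pi$.**
>
> **Input:** $s$, $\delta$, and a distribution $\pi$ on $U$.
>
> 1. A *term* of level $j$ is empty with probability $1/2$. Otherwise it is $w$ copies of $u$, for independent $u\sim\pi$ and $w$ uniform in $\{0,\dots,2^j-1\}$.
> 2. A *batch* of level $j$ is the union of $k_j-1$ independent terms of level $j$.
> 3. Draw $2j$ independent batches of each level $j=1,\dots,J$, and return their union.

There are $q$ batches in total, and $|Y_\pi|\le\sum_j2j\,k_j2^j=R(s,\delta)$.

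We state the lemma in a form that also serves for algorithms that are not order-invariant. An *environment* consists of a commutative monoid, a homomorphism $h$ from datasets to that monoid, and finitely supported distributions $\mu_1,\dots,\mu_q$ on it. For a random environment and an independent random dataset $Y$, define
$$\ell(Y,u)=\tfrac12\,\mathbb E\,\big\|(1-[h(u)])\,\mu_1\cdots\mu_q\,\mathrm{law}(h(Y))\big\|.$$
Here and in (1), laws and information are computed with the environment fixed, and the expectation is over the environment.

**Lemma 2 (Masking).** *Let $R=R(s,\delta)$. Suppose that for every $i$ and every random dataset $X$ with $|X|\le R$, independent of the environment,*
$$\mathbb E\,I(X;Z_i+h(X))\le s,\tag{1}$$
*where $Z_i\sim\mu_i$ is independent of $X$. Then:*

1. *$\mathbb E_{u\sim\pi}\,\ell(Y_\pi,u)\le\delta$ for every $\pi$.*
2. *Some random dataset $Y$ with $|Y|\le R$ satisfies $\ell(Y,u)\le\delta$ for every $u\in U$.*

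*Proof for Lemma 2.* Draw $u\sim\pi$ independently of the environment. Put $a=[h(u)]$ and
$$V_j=2^{-j}\big(1+a+\dots+a^{2^j-1}\big).$$
The product $(1-a)V_j$ telescopes, so $\|(1-a)V_j\|\le2\cdot2^{-j}$.

Let $P_j$ be the law of the image under $h$ of a batch of level $j$. Pair the $q$ batches with $\mu_1,\dots,\mu_q$. Then
$$Q:=\mu_1\cdots\mu_q\,\mathrm{law}(h(Y_\pi))$$
is a product of $q$ probability distributions of the form $\mu_iP_j$, with $2j$ such factors at level $j$.

*Most factors are good.* Call a factor *good* if $\|\mu_iP_j(1-V_j)\|\le1/2$. Apply Lemma 1 to $k_j$ independent terms of level $j$. Their total size is at most $R$, and omitting one of them leaves a batch. By symmetry and (1),
$$\mathbb E\,\|\mu_iP_j(1-V_j)\|^2\le6s/k_j,$$
where the expectation is over $u$ and the environment. So the factor is bad with probability at most $24s/k_j$.

Call level $j$ *good* if at least $j$ of its $2j$ factors are good. Markov's inequality gives
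$$\mathbb P[\text{level }j\text{ is bad}]\le48s/k_j.\tag{2}$$

*A good level hides a single copy.* Suppose level $j$ is good. For $t\le j$, attach one copy of $1-V_j$ to each of $t$ good factors. This shows that $\|Q(1-V_j)^t\|\le2^{-t}$. Now multiply the identity
$$1=(1-V_j)^j+V_j\sum_{t=0}^{j-1}(1-V_j)^t$$
by $(1-a)Q$. We obtain
$$\|(1-a)Q\|\le2\cdot2^{-j}+2\cdot2^{-j}\sum_{t=0}^{j-1}2^{-t}\le6\cdot2^{-j}.\tag{3}$$

*Combining the levels.* Let $j^*$ be the largest good level, or $0$ if there is none. By (3), $\frac12\|(1-a)Q\|\le3\cdot2^{-j^*}$, a bound that is trivial when $j^*=0$. If $j^*=j<J$, then level $j+1$ is bad. Hence (2) gives
$$\mathbb E_{u\sim\pi}\,\ell(Y_\pi,u)\le3\cdot2^{-J}+\sum_{j=0}^{J-1}3\cdot2^{-j}\,\frac{48s}{k_{j+1}}=4\cdot2^{-J}\le\delta.$$
This proves the first claim.

*All updates at once.* The laws of datasets of size at most $R$ form a finite-dimensional simplex. The quantity $\mathbb E_{u\sim\pi}\ell(Y,u)$ is continuous, convex in the law of $Y$, and linear in $\pi$. By the minimax theorem,
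$$\min_Y\max_u\ell(Y,u)=\max_\pi\min_Y\mathbb E_{u\sim\pi}\,\ell(Y,u)\le\delta.$$
This proves the second claim. ∎

### 3.4 Differentially Private Order-Invariant Sketches

**Theorem 1 (Padded sketches are private as is).** *For every order-invariant sketch of $s$ bits and every $\delta\in(0,1/2)$, there is a random dataset $Y$ with $|Y|\le R(s,\delta)$, independent of the seed and the data, such that*
$$x\mapsto\big(\omega,\ h_\omega(x+Y)\big)$$
*is $(0,\delta)$-DP.*

*Proof for Theorem 1.* Take as environment the monoid of states, $h=h_\omega$, and $\mu_1=\dots=\mu_q=1$. Condition (1) holds because there are at most $2^s$ states. Let $Y$ be given by Lemma 2. The total variation distance between the outputs on $x$ and $x+u$ is
$$\tfrac12\,\mathbb E_\omega\big\|[h_\omega(x)]\,(1-[h_\omega(u)])\,\mathrm{law}(h_\omega(Y))\big\|\le\ell(Y,u)\le\delta.\qquad∎$$

The bound does not depend on $|U|$, the stream length or the seed length.

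**Explicit phantoms.** Suppose $f$ is preserved by a transitive group of permutations of $U$. For frequency moments and symmetric norms, the cyclic shifts of the keys and the global sign change generate such a group, of order $2m$. Add a uniformly random group element $\psi$ to the seed, and sketch $\psi(u)$ in place of $u$. This preserves accuracy.

Let $\pi$ be uniform. For each $\psi$, the dataset $\psi(Y_\pi)$ has the same law as $Y_\pi$. For each $u$, the update $\psi(u)$ is uniform. So $\ell(Y_\pi,u)$ does not depend on $u$, and it is at most $\delta$ by the first part of Lemma 2. For such statistics, Algorithm 1 with uniform $\pi$ works for every $s$-bit sketch.

### 3.5 Differentially Private Turnstile Algorithms

A general algorithm may depend on the order of its updates. In the turnstile model we can hide the order with large noise that is later removed. We use the following standard fact.

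**Lemma 3 (Conditioning on memory).** *Suppose a deterministic $s$-bit algorithm starts in a fixed state and reads $q$ blocks of fixed lengths, encoding independent uniform elements $W_1,\dots,W_q$ of a finite set $A$. Given the states $\sigma_1,\dots,\sigma_q$ after the blocks, the $W_i$ are independent. The conditional law of each $W_i$ has expected entropy at least $\log|A|-s$.*

*Proof for Lemma 3.* The conditioning says, separately for each $i$, that $W_i$ takes $\sigma_{i-1}$ to $\sigma_i$. This is a product event. Since $W_i$ is independent of $\sigma_{i-1}$, we have $H(W_i\mid\sigma_{i-1},\sigma_i)\ge\log|A|-s$. ∎

**Theorem 2 (Arbitrary turnstile algorithms).** *Let $\delta\in(0,1/2)$ and suppose $R=R(s+1,\delta)\le n$. There is $n'=O(n^3m^2)$ with the following property. If an $s$-bit turnstile algorithm $\mathcal A$ with $N$ possible outputs is $(\gamma,\xi)$-accurate on streams of length $n'$, then some algorithm $\mathcal B$ for streams of length $n$, with the same set of outputs,*

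- *is $(0,4\delta)$-DP;*
- *is $(\gamma,\xi+\gamma R)$-accurate with probability $2/3-\delta$;*
- *uses $s+O(\log(nmN))$ bits.*

*Proof for Theorem 2.* Put $M=\lceil3mn/\delta\rceil$. Let $Z_1,\dots,Z_{n+q}$ be independent and uniform in $A=\{0,\dots,M-1\}^m$. Let $Y$ be an independent dataset of size at most $R$, chosen below. We identify datasets with their sums in $\mathbb Z^m$.

On updates $u_1,\dots,u_n$, with blanks read as $0$, feed $\mathcal A$ the vectors
$$Z_1+u_1,\ \dots,\ Z_n+u_n,\quad Z_{n+1},\ \dots,\ Z_{n+q},\quad Y-\sum_{t=1}^{n+q}Z_t,$$
and return its answer. Each vector is written as a canonical block of unit updates, padded with blanks to a fixed length. Since $q$ and $1/\delta$ are at most $R\le n$, the total length is $O(nmM)=O(n^3m^2)$.

*Accuracy.* The stream given to $\mathcal A$ is independent of its coins and sums to $x+Y$. Moreover, $|f(x+Y)-f(x)|\le R$. So the answer is $(\gamma,\xi+\gamma R)$-accurate.

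*Privacy.* Call the first $n+q$ vectors $W_1,\dots,W_{n+q}$. The last vector equals $x+Y-\sum_tW_t$. The joint law of the $W_t$ is within total variation distance $n/M\le\delta$ of the uniform law on $A^{n+q}$. So the output is within $\delta$ of the output of an ideal experiment in which the $W_t$ are exactly uniform and the last vector is still $x+Y-\sum_tW_t$.

In the ideal experiment, condition on the coins of $\mathcal A$, on $W_1,\dots,W_n$, and on the states after the next $q$ blocks. Let $\mu_i$ be the conditional law of $-W_{n+i}$. This defines a random environment on $\mathbb Z^m$ that depends on neither $x$ nor $Y$.

If $X$ is independent and $|X|\le R$, then $X-W_{n+i}$ takes at most $(M+2R)^m$ values. By Lemma 3,
$$\mathbb E\,I(X;X-W_{n+i})\le m\log(M+2R)-\mathbb E\,H(\mu_i)\le s+m\log(1+2R/M)\le s+1.$$
We may therefore choose $Y$ by Lemma 2, with $s+1$ in place of $s$.

Under the conditioning, the output is a function of the last vector. The law of that vector is $\mu_1\cdots\mu_q\,\mathrm{law}(Y)$ translated by $x-\sum_{t\le n}W_t$. So the ideal outputs on $x$ and $x+u$ are within $\ell(Y,u)\le\delta$, and the real outputs are within $3\delta$.

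*Space.* We avoid storing the $Z_t$ by Newman's argument [17]. Sample a list of
$$O\big(N^2\delta^{-2}(n\log(2m+1)+\log N)\big)$$
independent settings of all the randomness above. Apply Hoeffding's inequality and a union bound over the $(2m+1)^n$ streams and the $N$ outputs. For some list, using a uniformly random entry reproduces every output probability on every stream to within $\delta/N$.

Hard-wire this list into $\mathcal B$. Then $\mathcal B$ stores only a random index, the time, and the state of $\mathcal A$. Each output distribution has moved by at most $\delta/2$ in total variation, which gives the stated bounds. ∎

### 3.6 Privacy Amplification by Repetition

A total variation guarantee allows rare but revealing outputs. A private median of a few independent copies removes this possibility.

> **Algorithm 2: Pure DP estimation.**
>
> **Input:** a stream, an integer $r$, and an algorithm $\mathcal B$ with outputs in a fixed set of $N$ real numbers.
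>
> **Update:** Run $r$ independent copies of $\mathcal B$ on the stream, keeping their randomness secret.
>
> **Query:** Let $y_1,\dots,y_r$ be their outputs. For each of the $N$ values $y$, put
> $$\mathrm{depth}(y)=\min\big(\#\{i:y_i\le y\},\ \#\{i:y_i\ge y\}\big).$$
> Return $y$ with probability proportional to $\exp(\mathrm{depth}(y)/2)$.

**Theorem 3 (Pure DP for Algorithm 2).** *If $\mathcal B$ is $(0,\delta)$-DP, then Algorithm 2 is $2r\delta$-DP.*

*Proof for Theorem 3.* Fix an output $y$ and all the estimates except $y_i$. Let $\phi(y_i)$ be the probability of returning $y$. Changing $y_i$ changes every depth by at most 1, so $\max\phi\le e\min\phi$.

Let $y_i$ and $y_i'$ be outputs of $\mathcal B$ on neighboring streams. Then
$$\mathbb E\phi(y_i)-\mathbb E\phi(y_i')\le\delta(\max\phi-\min\phi)\le2\delta\,\mathbb E\phi(y_i').$$
Switching the independent copies from one stream to the other, one at a time, changes the probability of $y$ by a factor of at most $(1+2\delta)^r\le e^{2r\delta}$. ∎

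## 4 Utility of Algorithm 2

**Theorem 4 (Pure DP in nearly non-private space).** *Let $\epsilon\in(0,1]$ and $\beta\in(0,1/3]$. Suppose a statistic $f$ has a $(\gamma,\xi)$-accurate algorithm with $N$ possible outputs, of one of two kinds:*

- *(a) an order-invariant sketch of $s$ bits with a $b$-bit seed, accurate on datasets of size at most $2n$;*
- *(b) any $s$-bit turnstile algorithm, accurate on streams of length $O(n^3m^2)$ as in Theorem 2.*

*Put $r=\lceil200\ln(2N/\beta)\rceil$. Then there is an $\epsilon$-DP algorithm for streams of length $n$ that is*
$$\left(\gamma,\ \ \xi+O\!\Big(\frac{\gamma\,s\,r}{\epsilon}\log^3\frac r\epsilon\Big)\right)\text{-accurate}$$
*with probability $1-\beta$. It uses $r(s+b)$ bits in case (a), and $r\big(s+O(\log(nmN))\big)$ bits in case (b).*

*Proof for Theorem 4.* Put $\delta=\epsilon/(8r)$ and $R=R(s+1,\delta)$. If $R>n$, return $f(\emptyset)$, which is within $R$ of $f(x)$.

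Otherwise, let $\mathcal B$ be the padded sketch of Theorem 1 followed by its estimator, or the algorithm of Theorem 2. In both cases $\mathcal B$ is $(0,4\delta)$-DP. By Theorem 3, Algorithm 2 is $\epsilon$-DP, and its space is that of $r$ copies of $\mathcal B$.

Each copy lands in the interval
$$\big[f(x)/\gamma-\xi-\gamma R,\ \ \gamma f(x)+\xi+\gamma R\big]$$
with probability at least $2/3-\delta\ge0.65$. In case (a) this follows by conditioning on $Y$, which is independent of the seed. By Hoeffding's inequality, at least $0.6r$ copies land in the interval, except with probability $e^{-r/200}\le\beta/2$.

On that event, every value outside the interval has depth at most $0.4r$, whereas a median has depth at least $0.5r$. So an outside value is returned with probability at most $Ne^{-r/20}\le\beta/2$. ∎

The overhead $r$ is small. For polynomially bounded statistics, rounding to powers of $1+\alpha$ gives $N=O(\alpha^{-1}\log n)$, at the cost of a factor $1+\alpha$ and an additive 1. For constant $\beta$ this gives $r=O(\log(1/\alpha)+\log\log n)$.

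As an example, take $f=F_p$ for $0<p\le1$, or $f=\|x\|_p$ for $p>1$. The linear sketches of [23, 24, 25], with the explicit phantoms of Section 3.4, give $\epsilon$-DP $(1+\alpha)$-approximations for every fixed $p>0$. Their space and update time are $O(r)$ times the non-private ones. No information about stable densities is needed, and the guarantee holds for the sketch as implemented, with finite precision and limited independence.

## 5 Lower Bounds

We show that neither the number of phantoms in Theorem 1 nor the additive error in Theorem 4 can be substantially reduced.

### 5.1 Number of Phantoms

**Theorem 5 (Phantoms are necessary).** *For every $s$ and $\delta\in(0,1/2)$, there is a linear sketch of $s$ bits with the following property. If $Y$ is independent of the seed and the data, and $x\mapsto(\omega,h_\omega(x+Y))$ is $(\epsilon,\delta)$-DP, then*
$$\mathbb E|Y|\ge\frac{\lfloor s/(2\delta)\rfloor}{2(1+e^\epsilon)}.$$

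*Proof for Theorem 5.* Let $U$ consist of $m=\lfloor s/(2\delta)\rfloor$ keys. The sketch selects $s$ keys at random and stores the parities of their frequencies. Let $p_u=\mathbb P[u\in Y]$, and consider the event that $u$ is selected and has odd frequency. Comparing the datasets $\{u\}$ and $\emptyset$ gives
$$\frac sm(1-p_u)\le e^\epsilon\frac sm\,p_u+\delta.$$
Since $\delta\le s/(2m)$, we get $p_u\ge1/(2(1+e^\epsilon))$. Sum over $u$. ∎

Thus $\Omega(s/\delta)$ phantoms are needed even if a constant $\epsilon$ is allowed. In general, padding alone cannot give pure DP with a public seed at a cost bounded in terms of $s$ and $\epsilon$.

### 5.2 Additive Error in Small Space

The next bound applies to all private streaming algorithms, whether or not they use phantoms.

**Theorem 6 (Smaller error requires large space).** *Fix $\gamma>1$ and $\eta\in(0,1)$. There is $c_\gamma>0$ such that the following holds for all sufficiently large integers $k$ and all $0<\epsilon\le k^{-7}$. For some $n,m\le\mathrm{poly}(1/\epsilon)$, there is a statistic $f$ on $\mathbb Z^m$ such that:*

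1. *A linear sketch of $O(k^{1+\eta}\log(1/\epsilon))$ bits, seed included, with two possible outputs, is $(\gamma,0)$-accurate on all streams.*
2. *Every $(\epsilon,\epsilon)$-DP algorithm that is $(\gamma,c_\gamma k/\epsilon)$-accurate on insertion-only streams of length $n$ uses at least $\epsilon^{-\eta/100}$ bits, even with free access to a secret random string.*

To compare this with Theorem 4, take $k=\lceil\log^{1/\eta}(1/\epsilon)\rceil$. The sketch then has polylogarithmic size $s=O(k^{1+2\eta})$. Error $\tilde O(s/\epsilon)$ is achievable in $O(s)$ bits, while error $s^{1-2\eta}/\epsilon$ requires a number of bits polynomial in $1/\epsilon$.

*Proof for Theorem 6.* We construct the statistic and two pairs of input distributions, and then compare their acceptance probabilities in three steps.

**The graph.** Put $\rho=k^{-\eta/3}/20$. Let $d$ be the least odd integer that is at least $8\rho^{-2}\ln(20k)$. For large $k$ we have $d\le k^\eta$.

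Put $C_0=1/(100\epsilon)\ge k^6$. Let $g\ge1$ be the largest integer with $k^{4g+2}\le C_0$, so that $C_0<k^{10g}$.

Erdős and Sachs [22] show that for $\Delta,L\ge3$ there is a $\Delta$-regular graph of girth at least $L$ on at most $\Delta^L$ vertices. Take $\Delta=dk\le k^2$ and $L=2g+1$. Disjoint copies give such a graph on $C\in[C_0/2,C_0]$ vertices.

Pass to its bipartite double cover, and split each right vertex into $k$ vertices of degree $d$. Neither operation decreases the girth. Call the $C$ left vertices *cells* and the $Ck$ right vertices *tests*. Every cell has degree $dk$, the girth exceeds $2g$, and the edge set $E$ has size $Cdk\le\epsilon^{-2}$.

**The sketch.** Each cell $c$ owns $k$ keys. The parities of their frequencies form a vector $z_c\in\mathbb Z_2^k$.

Each edge $e$ owns $k+1$ keys, which encode a *label* $(a_e,w_e)\in\Gamma=\mathbb Z_k\times\mathbb Z_2^k$. To read an entry of the label, divide the frequency by $Ck$, round to the nearest integer (ties upward), and reduce modulo $k$ or $2$.

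Let $\mathrm{rot}_a$ move coordinate $i\in\mathbb Z_k$ of a vector to position $i+a$. An edge $e=(c,\tau)$ casts the *vote*
$$\mathrm{rot}_{a_e}(z_c)+w_e\in\mathbb Z_2^k.$$
The test $\tau$ takes the coordinatewise majority of its $d$ votes and returns the parity of the resulting vector.

The sketch picks one test uniformly at random. It stores the $d(2k+1)$ frequencies that this test reads, modulo $2Ck^2$. This has the claimed size.

**The statistic.** Let $\varphi(x)$ be the fraction of tests that return 1 on $x\in\mathbb Z^m$. Put
$$X_0=\{x:\varphi(x)<2/3\},\qquad X_1=\{x:\varphi(x)>1/3\},\qquad R_0=\frac{Ck}{1000},\qquad\lambda=\frac{R_0}{2\gamma^4}.$$
With distances in $\ell_1$, define
$$f(x)=\gamma^2\lambda+\min\Big\{\tfrac12\mathrm{dist}(x,X_0),\,(\gamma^4-\gamma^2)\lambda\Big\}-\min\Big\{\tfrac12\mathrm{dist}(x,X_1),\,(\gamma^2-1)\lambda\Big\}.$$
This function has sensitivity 1.

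The sketch outputs $\gamma\lambda$ if its test returns 0, and $\gamma^3\lambda$ otherwise. The first answer is within a factor $\gamma$ on $X_0$, where $f\in[\lambda,\gamma^2\lambda]$. The second is within a factor $\gamma$ on $X_1$, where $f\in[\gamma^2\lambda,\gamma^4\lambda]$. So both answers are valid on $X_0\cap X_1$. On every other input, the valid answer is given with probability at least $2/3$. This proves the first claim.

**The hard inputs.** For $b\in\{0,1\}$, the *null* distribution $\mathcal N_b$ makes the following independent choices.

- Every $z_c$ is uniform.
- Every test $\tau$ receives a uniform vector $t_\tau\in\mathbb Z_2^k$ of parity $b$.
- Every edge $e=(c,\tau)$ is *live* with probability $\rho$. A live edge has a uniform shift $a_e$ and $w_e=\mathrm{rot}_{a_e}(z_c)+t_\tau$. A dead edge has a uniform label.

The *planted* distribution $\mathcal P_b$ differs in one respect. Every vertex receives an independent uniform value $K(\cdot)\in\mathbb Z_k$, and a live edge uses the shift $a_e=K(\tau)-K(c)$.

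The stream begins with one slot for each bit of $z$, holding an insertion or a blank. For the rest of this proof, let $q=\lceil\log(100|E|)\rceil$. The label vector $v\in\Gamma^E$ is split into shares
$$W_1,\ \dots,\ W_q,\quad v-\sum_{i=1}^qW_i,$$
where the $W_i$ are independent and uniform. Each share is written as a block of fixed length, in which an entry with least nonnegative representative $l$ becomes $Ckl$ insertions of its key. The total length is $n=\mathrm{poly}(1/\epsilon)$.

Choose $c_\gamma$ so that $c_\gamma k/\epsilon\le(\gamma^3-\gamma)\lambda/3$. This is possible because $C\ge1/(200\epsilon)$. Suppose an algorithm as in the second claim uses $S<\epsilon^{-\eta/100}$ bits. Say that it *accepts* if its output exceeds $(\gamma+\gamma^3)\lambda/2$, and write $\mathrm{acc}(\cdot)$ for its acceptance probability. It accepts with probability at most $1/3$ when $f=\lambda$, and at least $2/3$ when $f=\gamma^4\lambda$.

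**Step 1: accuracy separates the null distributions.** Draw $x$ from $\mathcal N_b$. A change of $\ell_1$ norm at most $R_0$ leaves all labels unchanged, because $R_0<Ck/2$. It replaces $z$ by $z+y$, where $y$ has Hamming weight $|y|\le R_0$.

Fix such a $y$, and condition on $z$ and the $t_\tau$. Each cell belongs to $dk$ tests, so at most $0.004\,Ck$ tests have $\sum_{c\sim\tau}|y_c|>dk/4$. Consider any other test.

A live edge votes $t_\tau+\mathrm{rot}_{a_e}(y_c)$, and a dead edge votes uniformly. In a fixed coordinate, count agreement with $t_\tau$ as $+1$ and disagreement as $-1$. The $d$ signs are independent, and their sum has mean
$$\rho\sum_{c\sim\tau}\big(1-2|y_c|/k\big)\ge\rho d/2.$$
By Hoeffding's inequality, the majority in this coordinate is wrong with probability at most $e^{-\rho^2d/8}\le1/(20k)$. So the test fails to return $b$ with probability at most $1/20$.

Different tests use different edges, so these failures are independent. More than $0.15\,Ck$ of them occur with probability at most $e^{-0.02Ck}$. The number of vectors $y$ is at most $(1000e)^{Ck/1000}\le e^{0.008Ck}$.

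Hence, except with probability $e^{-0.012Ck}$, more than $2/3$ of the tests return $b$ at every point within distance $R_0$ of $x$. In that case $f(x)=\lambda$ if $b=0$, and $f(x)=\gamma^4\lambda$ if $b=1$. For large $k$ it follows that
$$\mathrm{acc}(\mathcal N_1)-\mathrm{acc}(\mathcal N_0)\ge0.3.\tag{4}$$

**Step 2: privacy ties the planted distributions together.** In a sample from $\mathcal P_0$, flip bit $K(c)$ of every $z_c$ and bit $K(\tau)$ of every $t_\tau$. On a live edge, the rotation carries position $K(c)$ to position $K(\tau)$, so the two flips cancel. All labels and shares can therefore stay as they are, and the result is distributed exactly as $\mathcal P_1$.

The two streams differ in $C$ slots. For an $(\epsilon,\epsilon)$-DP algorithm, each slot changes the acceptance probability by at most $1-e^{-\epsilon}+\epsilon\le2\epsilon$. Thus
$$|\mathrm{acc}(\mathcal P_1)-\mathrm{acc}(\mathcal P_0)|\le2\epsilon C\le0.02.\tag{5}$$

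**Step 3: small space cannot detect the planting.** We first show that the algorithm effectively sees only a few labels.

Let $V_e$ be the uniform distribution on the $e$-th copy of $\Gamma$ in $\Gamma^E$. Put $\theta=1/(2q)$ and
$$P=\prod_{e\in E}\big((1-\theta)+\theta V_e\big).$$
Adding a sample from $P^q$ leaves each label untouched with probability $(1-\theta)^q\ge1/2$, and otherwise makes it uniform. So under either $\mathcal N_b$ or $\mathcal P_b$ we may write $v=v'+\Xi$. Here $\Xi\sim P^q$ is independent, and $v'$ is generated like $v$ but with live probability $\rho(1-\theta)^{-q}\le2\rho$.

Condition on $z$, on the coins of the algorithm, and on its states after the first $q$ shares. These variables have the same law under $\mathcal N_b$ and $\mathcal P_b$. Given $z$, they are independent of $\Xi$ and of all choices used to generate $v'$.

Let $\mu_i$ be the conditional law of $-W_i$. By Lemma 3, given $v'$ the last share has law $[v']Q$, where
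$$Q=\prod_{i=1}^q(\mu_iP).$$
The output is a function of this share.

For an independent $X\sim P$, we have $I(X;X-W_i)\le\log|\Gamma^E|-H(\mu_i)$. By Lemma 3 this has expectation at most $S$. Apply Lemma 1 with one term for each edge $e$, whose distribution is $V_e$ with probability $1/q$ and the point mass $1$ otherwise. The sum of these terms has law $P$. Since $P$ is $P_{-e}$ times a probability distribution,
$$\mathbb E\sum_{e\in E}\|\mu_iP(1-V_e)\|^2\le6qS.$$

Let $F$ be the set of edges $e$ with $\|\mu_iP(1-V_e)\|>1/2$ for some $i$. Then $\mathbb E|F|\le24q^2S$.

The measure $1-V_e$ is idempotent, so $\|Q(1-V_e)\|\le2^{-q}$ for every $e\notin F$. Put $Q'=Q\prod_{e\notin F}V_e$. Telescoping gives
$$\|Q-Q'\|\le|E|\,2^{-q}\le0.01.$$
The distribution $[v']Q'$ depends only on the restriction of $v'$ to $F$.

It remains to show that this restriction reveals almost nothing about the planting. Put
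$$D=k^{\eta g/6}\ge C_0^{\eta/60}.$$
Since $q=O(\log(1/\epsilon))$ and $S<\epsilon^{-\eta/100}$, we have $2400q^2S\le D$ for large $k$. By Markov's inequality, $|F|\le D$ except with probability $0.01$.

Fix such an $F$. At most $D$ vertices lie on its cycles. Since the girth exceeds $2g$, two vertices are joined by at most one path of length at most $g$. A cycle of length $L$ is therefore determined by a list of $\lceil L/g\rceil\le2L/g$ of its vertices. The probability that some cycle in $F$ is entirely live in $v'$ is at most
$$\sum_{L\ge3}D^{2L/g}(2\rho)^L=\sum_{L\ge3}10^{-L}<0.01.$$

If the live edges of $F$ form a forest, the differences $K(\tau)-K(c)$ along them are independent and uniform. The restriction of $v'$ to $F$ then has the same law in the planted and null cases.

We lose at most $0.02$ by replacing $Q$ with $Q'$ in the two cases, $0.01$ for the size of $F$, and $0.01$ for the cycles. Hence
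$$|\mathrm{acc}(\mathcal N_b)-\mathrm{acc}(\mathcal P_b)|\le0.04\qquad(b=0,1).\tag{6}$$

By (5) and (6), the left side of (4) is at most $0.1$. This contradiction proves the second claim. ∎

## 6 Conclusion & Future Work

The privacy found in [1] for the $\mathbb F_p$ sketch has a counterpart for every order-invariant sketch. A small state and a commutative update rule are enough for oblivious padding to hide each update. This yields pure DP with the original approximation factor and nearly the original space. The price is an additive error of $\tilde O(s/\epsilon)$, and its exponent in $s$ cannot be lowered.

Several questions remain. First, without symmetry the phantom distribution comes from a minimax argument, and the algorithm of Theorem 2 is non-uniform. Efficient constructions would be useful in both cases. Second, the upper bounds do not cover insertion-only algorithms whose state depends on the order of the stream. Third, Theorem 6 concerns small $\epsilon$ and private algorithms that keep the approximation factor $\gamma$. We do not know whether a factor $\gamma^{O(1)}$ always allows additive error $\tilde O(1/\epsilon)$ in space independent of $\epsilon$.
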